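\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\upw}{u^{\mathrm{pw}}}
\newcommand{\wt}[1]{\langle #1\rangle}
\title{How Much Can Extended Physics-Informed Neural Networks (XPINNs) Improve Generalization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended physics-informed neural networks (XPINNs) split the domain of a partial differential equation (PDE) into $N$ subdomains and fit one network to each. Their advantage over a single PINN has been explained by comparing upper bounds on the two errors, which does not tell us how many training points are actually saved. We determine the largest possible saving for norm-regularized sine networks and tensor-product decompositions in dimension $d$. Against a PINN with two more layers, it is a factor of $\min(N,d)$, up to logarithms and to powers of the overlap, the spacing of the training points and the accuracy. In particular, it stops growing with the number of subdomains. The upper bound holds for every right-hand side, and the PINN does not need to know the decomposition. It rests on a gluing theorem: $N$ sub-networks of depth $L$ can be merged into one network of depth $L+2$ whose path norm is controlled by the \emph{root sum of squares} of their path norms. Explicit Poisson problems show that the factor $\min(N,d)$ is attained against PINNs of every depth. They also show that additional depth is needed: for $d=O(\log N)$, decomposition can make two-layer networks need about $N$ times fewer points, or about $N$ times more.
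\end{abstract}

\section{Introduction}
A physics-informed neural network (PINN) \cite{raissi} solves a PDE by minimizing its residual at sampled points. XPINNs \cite{xpinn} assign a separate sub-network to each subdomain and couple the sub-networks through interface losses. Finite basis PINNs (FBPINNs) \cite{fbpinn} and augmented PINNs \cite{apinn} combine them through a partition of unity. These methods are sometimes much more accurate than a single PINN, and sometimes less.

Hu, Jagtap, Karniadakis and Kawaguchi \cite{hu} asked when domain decomposition improves generalization. They proposed a tradeoff: the solution has a smaller Barron-type norm on each subdomain, but each sub-network sees fewer points. Their criterion compares an upper bound for the PINN with an upper bound for the XPINN, and the analysis in \cite{apinn} is of the same kind. Two questions remain. How much larger can the norm of a function be than the norms of its pieces? And does a gap between the norms produce a gap between the numbers of points that the two methods need?

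A count suggests a large gain. Suppose that each of $N$ pieces has norm one. Learning a function of norm $R$ takes about $R^2$ points, so the XPINN needs about $N$ points. Multiplying each piece by a cutoff and adding gives one network of norm about $N$, for which the same rule asks for $N^2$ points. One therefore expects a saving of a factor $N$.

In this study we show that this count is correct for two-layer networks, and that it fails once the PINN has two more layers than the sub-networks. For $k\le\log_2N$ split coordinates and overlap $\gamma$, any sub-networks $u_i$ of depth $L$ can be glued, to relative accuracy $\eta$, into one network $v$ with
\begin{equation}\label{eq:intro}
\|v\|_{(L+2)}\le\Big(\frac{k\log(1/\eta)}{\gamma}\Big)^{C}\sqrt{\min(N,d)}\,\Big(\sum_{i}\|u_i\|_{(L)}^2\Big)^{1/2}.
\end{equation}
This is Theorem \ref{thm:glue}. It holds for the ordinary path norm and for a weighted version that controls derivatives. For $N$ pieces of norm one and $N\gg d$, the cost is about $\sqrt{Nd}$ instead of $N$.

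We then compare the trained models themselves. A regularized XPINN trained on $n$ separated points always has $\sum_i\|u_i\|^2\lesssim n$. By \eqref{eq:intro}, whatever it has learned can be learned by a PINN from about $\min(N,d)\,n$ points (Theorem \ref{thm:post}). This needs no regularity assumption on the solution, and it applies to all the usual interface losses with arbitrary weights. A lower bound on the error of the PINN shows that the factor $\min(N,d)$ cannot be reduced by any amount of depth (Theorem \ref{thm:exa}).

Section 2 introduces the models and their norms. Section 3 states the main results, and Section 4 gives the examples that show their sharpness. Section 5 discusses their scope. The proofs and the related work are in the appendices.

\section{Preliminaries}
We write $|\cdot|_p$ for vector norms. The letter $C$ denotes constants that may change from line to line. They depend only on the depth $L$, the order $s$, the bound $K$ and the profile $H$ introduced below. They never depend on $d$, $N$ or the widths.

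\subsection{PDE Problem}
On $\Omega=[-1,1]^d$ we consider $\cL u=f$ in the interior and $u=g$ on $\partial\Omega$, where
\[
\cL u=\sum_{\alpha,\beta}A_{\alpha\beta}(x)\,\partial_\alpha\partial_\beta u+\sum_\alpha b_\alpha(x)\,\partial_\alpha u+c(x)\,u .
\]
As in \cite{hu}, generalization is measured by the population loss
\[
R_D(u)=\E_{\mathrm{Unif}(\Omega)}|\cL u-f|^2+\E_{\mathrm{Unif}(\partial\Omega)}|u-g|^2 .
\]
A \emph{sample of size $n\ge2$} consists of $n$ interior and $n$ boundary points, all independent and uniform. The empirical loss $R_S$ replaces the two expectations by sample means.

\subsection{PINN and XPINN}
For $j=1,\dots,k$, cut the range of $x_j$ into $m_j\ge2$ intervals of length at least $h$, numbered $0,\dots,m_j-1$ from left to right. This divides $\Omega$ into $N=\prod_jm_j\ge2^k$ boxes $\Omega_i$, indexed by $i=(i_1,\dots,i_k)$. Fix $0<\gamma\le h/4$, and let $\Omega_i^+$ be the set of points of $\Omega$ within $\ell^\infty$ distance $2\gamma$ of $\Omega_i$.

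Fix a smooth nondecreasing function $H$ with $H=0$ on $(-\infty,-1]$ and $H(t)+H(-t)=1$. With $\tau$ running over the cuts of coordinate $j$, put
\[
F_j(t)=\sum_\tau H\Big(\frac{t-\tau}{\gamma}\Big),\qquad \psi_{j,a}=\big(1-|F_j-a|\big)_+,\qquad \psi_i(x)=\prod_{j\le k}\psi_{j,i_j}(x_j).
\]
The $\psi_i$ form a smooth partition of unity, and $\psi_i$ is supported within distance $\gamma$ of $\Omega_i$.

An XPINN is a tuple $\bu=(u_i)$ of sub-networks. Its \emph{piecewise output} and its \emph{blended output} are
\[
\upw=\sum_i1_{\Omega_i}u_i,\qquad \bar u=\sum_i\psi_iu_i .
\]
The first is used in \cite{xpinn,hu}, where the losses are evaluated box by box. The second is the output of an FBPINN. Theorem \ref{thm:pw} relates the two.

During training, $u_i$ is evaluated on a finite set $S_i\subset\Omega_i^+$ of interior, boundary and interface points. We put $n_X=\sum_i|S_i|$ and assume $n_X\ge1$. The \emph{jet} of a function at a point is its Taylor polynomial of order two.

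\begin{definition}
(Admissible loss). A loss $\ell(\bu)\ge0$ is admissible if it is a continuous function of the jets of the $u_i$ on the sets $S_i$, and if it vanishes whenever the following holds at every training point: all sub-networks evaluated there have the same jet, and this jet satisfies the PDE (at an interior point) or the boundary condition (at a boundary point).
\end{definition}
The XPINN loss of \cite{xpinn,hu} is admissible for all weights, with or without the gradient interface term of \cite{deryck}. So is the FBPINN loss $R_S(\bar u)$, with $S_i$ the sample points in the support of $\psi_i$. A PINN corresponds to a single subdomain and $\ell=R_S$.

\subsection{Neural Networks}
A network of depth $L$ is $u_{\bt}(x)=W^L\sin(W^{L-1}\cdots\sin(W^1(x,1))\cdots)$, with arbitrary widths. Networks of depth one are affine functions. Fix an integer $s\ge0$ and a closed box $E\subset\Omega$. Using multi-indices, let
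\[
|v|_x=\sum_{|\boldsymbol\alpha|\le s}\frac{|\partial^{\boldsymbol\alpha}v(x)|}{\boldsymbol\alpha!},\qquad \|v\|_{C^s}=\sup_{x\in E}|v|_x,\qquad \wt v=(1+\|v\|_{C^s})^s .
\]
Thus $|v|_x$ is the $\ell^1$ norm of a Taylor polynomial. This norm is submultiplicative on polynomials truncated at degree $s$. For such polynomials $P,Q$ we have
\begin{equation}\label{eq:sin}
|\sin P|,\ |\cos P|\le(1+|P|)^s,\qquad |\sin P-\sin Q|\le\big(1+\max(|P|,|Q|)\big)^s\,|P-Q| .
\end{equation}
The first bound follows by expanding around the constant term of $P$. The second follows from $\sin P-\sin Q=(P-Q)\int_0^1\cos(tP+(1-t)Q)\,dt$.

\begin{definition}
(Path norm of order $s$). For an affine function put $\mathcal P_s(w\cdot x+b)=|w|_1+|b|$. For a network $\sum_ta_t\sin z_t$, whose pre-activations $z_t$ have one layer fewer, put
$\mathcal P_s=\sum_t|a_t|\,\wt{z_t}\,\mathcal P_s(z_t)$.
\end{definition}
For $s=0$ this is the ordinary path norm, which is the regularizer in \cite{hu}. Some weight is needed to control a second-order residual: $\omega^{-2}\sin(\omega x_1)$ has path norm $1/\omega$ and a Laplacian of size one. For $L=s=2$ the definition gives a cubic weight on the inner parameters, as in \cite{luo}. In \cite{hu} the rows of the inner matrices are instead required to have $\ell^1$ norm at most one, and such networks satisfy $\mathcal P_s\le C|W^L|_1$. Here large inner weights are allowed and paid for.

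\subsection{Generalized Barron Space}
Let $B^l(E)$ be the closure in $C^s(E)$ of the networks of depth $l$ with $\mathcal P_s\le1$. Let $\|\cdot\|_{(l),E}$ be the norm with this unit ball. We omit $E$ when it is $\Omega$ or is clear from the context. By the definition of $\mathcal P_s$, for $l\ge2$ the ball $B^l$ is the closed convex hull of the \emph{atoms}
\begin{equation}\label{eq:atoms}
\frac{\sin z}{r\wt z},\qquad r>0,\quad z\in rB^{l-1}.
\end{equation}
We call all functions of finite norm networks. For an XPINN of depth $L$ we write
\[
\|\bu\|_X=\Big(\sum_i\|u_i\|_{(L),\Omega_i^+}^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:basic}
(Basic properties).
\begin{itemize}
\item[(a)] We have $\sup|u|\le\|u\|_{(l)}$, $\|u\|_{C^s}\le2\|u\|_{(l)}$, $\|\sin u\|_{(l+1)}\le\wt u\|u\|_{(l)}$ and $\|u\|_{(l+1)}\le\|u\|_{(l)}$. Restriction to a smaller box does not increase the norm. The ball $B^l$ is compact in $C^s$.
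\item[(b)] Every $q\in C^{s+3}[-1,1]$ has an expansion $q(t)=\sum_{m\in\mathbb Z}c_me^{\ii\pi mt/2}$ with $\sum_m|c_m|(1+|m|)^{s+1}\le C\|q\|_{C^{s+3}}$, which is a sine series if $q$ is odd. In particular $\|q(x_\alpha)\|_{(2)}\le C\|q\|_{C^{s+3}}$.
\end{itemize}
\end{lemma}
Compactness ensures that the minimizers considered below exist.

\section{Theory}
Theorem \ref{thm:glue} holds for every $s$. In all other results we take $s=2$, $L\ge2$ and $\delta\in(0,1/2]$, and we use the following assumption.

\begin{assumption}\label{ass}
The functions $A_{\alpha\beta},b_\alpha,c,f,g$ are measurable and bounded by $K\ge1$ in absolute value. The matrix $A(x)$ is symmetric positive semidefinite, and $A_{11}(x)\ge1/K$.
\end{assumption}

\subsection{A Gluing Theorem (Theorem \ref{thm:glue})}
\begin{theorem}\label{thm:glue}
(Gluing in $\ell^2$). Let $s\ge0$, $L\ge1$ and $\eta\in(0,1/2]$. For every XPINN $\bu$ of depth $L$ there is a network $v$ of depth $L+2$ with
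\[
\|v-\bar u\|_{C^s(\Omega)}\le\eta\,\|\bu\|_X,\qquad
\|v\|_{(L+2)}\le\Big(\frac{k\log(1/\eta)}{\gamma}\Big)^{C}\sqrt{\min(N,d)}\;\|\bu\|_X .
\]
\end{theorem}
If the $u_i$ are the restrictions of one function $u^*$, then $\bar u=u^*$. The theorem then bounds the cost of approximating $u^*$ by the norms of its pieces.

The proof stores the sub-networks in the same neurons. We match neurons of similar size across the subdomains, layer by layer, until the sub-networks differ only in their first-layer weights. Each such weight is then a table with $N$ entries, indexed by the subdomain that contains $x$. One new layer computes this index. A second reads the table from its discrete Fourier series, and by Parseval's identity the cost of doing so is at most the $\ell^2$ norm of the table. The index cannot be computed smoothly across an interface, so we average over partitions whose interfaces are in different places.

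The formula $\tanh t=\int_0^\infty\sin(\omega t)/\sinh(\pi\omega/2)\,d\omega$ gives $\|\tanh z\|_{(l+1)}\le C\wt z\|z\|_{(l)}$. Hence Theorems \ref{thm:glue} and \ref{thm:prior} also cover sub-networks with the $\tanh$ activation.

\subsection{A Prior Generalization Bound (Theorem \ref{thm:prior})}
We first record a uniform bound that treats all three models in the same way.

\begin{lemma}\label{lem:uniform}
Let $R\ge1$. With probability at least $1-\delta$ over a sample of size $n$, every XPINN with $\|\bu\|_X\le R$ satisfies
\[
R_D(\bar u)\le2R_S(\bar u)+\Big(\frac k\gamma\Big)^4\,\frac{R^2\log^C(nd/\delta)}{n}.
\]
The same holds without the factor $(k/\gamma)^4$ for $\upw$, and for a single network of norm at most $R$.
\end{lemma}

Given a sample of size $n$, our PINN is any minimizer
\begin{equation}\label{eq:pinn}
\hat u\in\arg\min_u\ R_S(u)+\lambda\|u\|_{(L+2)}^2,\qquad\lambda=\frac{\log^{C_0}(nd/\delta)}{n},
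\end{equation}
where $C_0=C_0(L,K)$ is a sufficiently large constant. No decomposition enters this definition.

\begin{theorem}\label{thm:prior}
(One PINN competes with every decomposition). Fix any decomposition as in Section 2.2 and any XPINN $\bu$ of depth $L$. With probability at least $1-\delta$,
\[
R_D(\hat u)\le8R_D(\bar u)+\Big(\frac{k\log(nd/\delta)}{\gamma}\Big)^{C}\min(N,d)\,\frac{1+\|\bu\|_X^2}{n}.
\]
\end{theorem}
When $\bu$ consists of the restrictions of the solution, the first term vanishes. The PINN then obeys the bound that Lemma \ref{lem:uniform} gives for the XPINN, multiplied by $\min(N,d)$ and the prefactor. So a single network already profits from a solution that is simple on each subdomain.

\subsection{A Posterior Generalization Bound (Theorem \ref{thm:post})}
We now compare the PINN with the error that a trained XPINN actually achieves. A \emph{regularized XPINN} is a minimizer of $\ell(\bu)+\lambda'\|\bu\|_X^2$, where $\ell$ is admissible and $\lambda'>0$ is arbitrary, or a minimizer of $\|\bu\|_X$ subject to $\ell(\bu)=0$. We call the latter a \emph{minimum-norm interpolant}. The norms in the penalty may also be taken over larger boxes, such as $\Omega$. \emph{Regularized PINNs} are defined in the same way.

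A set is \emph{$(\kappa,\rho)$-separated}, for $\kappa\le d$ and $\rho\le1$, if any two of its points differ by at least $\rho$ in one of the first $\kappa$ coordinates. Take $m$ independent points, each uniform on $\Omega$, on $\partial\Omega$ or on a cutting hyperplane. Each has at least $\kappa-1$ independent uniform coordinates among the first $\kappa$, so
\begin{equation}\label{eq:sep}
\mathbb P\big(\text{the points are not $(\kappa,\rho)$-separated}\big)\le\tfrac12m^2\rho^{\kappa-1}.
\end{equation}
Thus we may take $\rho=1/2$ and $\kappa=O(\log m)$ as soon as $d\ge C\log m$.

\begin{theorem}\label{thm:post}
(Limit on the gain). Let $\bu$ be any regularized XPINN of depth $L$ whose training set $\bigcup_iS_i$ is $(\kappa,\rho)$-separated. Then
\begin{equation}\label{eq:normcap}
\|\bu\|_X^2\le C(\kappa/\rho)^6\,n_X,
\end{equation}
where $C$ depends only on $K$. The same bound holds for regularized PINNs. Moreover, the PINN \eqref{eq:pinn}, trained on an independent sample of size $n$, satisfies with probability at least $1-\delta$
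\begin{equation}\label{eq:main}
R_D(\hat u)\le8R_D(\bar u)+\Big(\frac{k\kappa\log(nd/\delta)}{\gamma\rho}\Big)^{C}\min(N,d)\,\frac{n_X}{n}.
\end{equation}
\end{theorem}
No norm appears in \eqref{eq:main}. It relates the errors of the two methods directly to their numbers of training points.

\subsection{Non-Overlapping Subdomains}
The loss $R_D(\upw)$ ignores jumps across the interfaces, so it can be small when $\upw$ is far from every solution. To compare it with the loss of a PINN we must include the population interface loss
\[
R_I=\sum_{j\le k}\sum_{\tau}\E_{y\sim\mathrm{Unif}(\Omega\cap\{y_j=\tau\})}\Big(\big|[\upw](y)\big|^2+\big|[\nabla\upw](y)\big|_1^2\Big).
\]
Here $\tau$ runs over the cuts of coordinate $j$, and $[\,\cdot\,]$ is the jump across the cut.

\begin{theorem}\label{thm:pw}
If $M\ge1$ and $\|u_i\|_{C^2(\Omega_i^+)}\le M$ for all $i$, then
\[
R_D(\bar u)\le R_D(\upw)+Ck^4\big(M^2\gamma/h+R_I/\gamma^3\big).
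\]
\end{theorem}
For a non-overlapping XPINN whose penalty is computed on $\Omega$, the number $\gamma$ is only a parameter of the analysis. Given $\varepsilon\le1$, take $\gamma=\varepsilon h/(4k^4M^2)$. If $R_D(\upw)\le\varepsilon$ and $R_I\le\varepsilon\gamma^3/k^4$, then $R_D(\bar u)\le C\varepsilon$. The bound \eqref{eq:main} then applies with $1/\gamma$ polynomial in $k$, $M$, $1/h$ and $1/\varepsilon$.

\subsection{Comparing XPINN and PINN by Theorem \ref{thm:post}}
Suppose that a regularized XPINN reaches $R_D(\bar u)\le\varepsilon$ with $n_X$ points. Then the PINN reaches $9\varepsilon$ with
\begin{equation}\label{eq:compare}
n=\min(N,d)\cdot n_X\cdot\frac1\varepsilon\Big(\frac{k\kappa\log(n_Xd/(\varepsilon\delta)+2)}{\gamma\rho}\Big)^C
\end{equation}
points. For example, bisect all $d$ coordinates with a fixed overlap, and let $\rho=1/2$. There are $2^d$ subdomains, but at fixed accuracy the saving is at most polynomial in $d$. In a fixed dimension $d$, for a uniform grid with $\gamma=h/4$ and random points, the saving is at most of order $(Nn_X)^{O(1/d)}$.

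\section{Analytical Examples}
All examples are Dirichlet problems for $\cL=\Delta$ with smooth solutions, and $K$ is an absolute constant. Let $k\ge4$ and cut each of the first $k$ coordinates at $0$, so that $N=2^k$ and $i\in\{0,1\}^k$. Put $\gamma=1/(16k)$ and $\omega=\pi k^2$. A uniform point then lies in the supports of fewer than two windows on average.

\subsection{Case where XPINN Outperforms PINNs of Every Depth}
Let $d\ge2N$, and give each subdomain its own coordinate $\alpha(i)>k$. Let $\chi(t)=H(t/\gamma-3)$ and
\[
u^*(x)=\sum_i\chi_i(x)\,\frac{\sin(\omega x_{\alpha(i)})}{\omega^2},\qquad\chi_i(x)=\prod_{j\le k}\chi\big((2i_j-1)x_j\big).
\]
\begin{theorem}\label{thm:exa}
For a sample of size $n$, each of the following holds with probability at least $1-1/N$.
\begin{itemize}
\item[(a)] The minimum-norm interpolating XPINN of depth three has $R_D\le(k\log(nd))^CN/n$. This holds for $\upw$ under the XPINN loss with positive weights, and for $\bar u$ under the FBPINN loss.
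\item[(b)] If $n\le N^2/(Ck^6)$, then every regularized PINN of every depth $l\ge2$ has $R_D>1/25$. Here $C$ is absolute.
\end{itemize}
\end{theorem}
Given $d$ and an upper limit $N_0$ on the number of subdomains, apply this theorem with $N$ the largest power of two not exceeding $\min(N_0,d/2)$. It follows that the factor $\min(N,d)$ in \eqref{eq:compare} is sharp up to logarithms. The proof also shows that the factor $\sqrt{\min(N,d)}$ in Theorem \ref{thm:glue} is sharp in the same sense for $s=2$.

\subsection{Case where XPINN Outperforms Only Shallow PINNs}
Let $d=5k$, let $e_\alpha$ be the standard basis vectors, and put
\[
w_i=\omega\Big(e_{k+1}+\sum_{j\le k}i_j\,e_{k+1+j}\Big),\qquad u^*(x)=\sum_i\psi_i(x)\,\frac{\sin(w_i\cdot x)}{|w_i|_2^2}.
\]
\begin{theorem}\label{thm:exb}
For a sample of size $n$, each of the following holds with probability at least $1-1/N$.
\begin{itemize}
\item[(a)] Under the FBPINN loss, the minimum-norm interpolant of depth two has $R_D(\bar u)\le(k\log n)^CN/n$.
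\item[(b)] If $n\le N^2/(Ck^6)$, then every regularized PINN of depth two has $R_D>1/25$.
\item[(c)] The PINN \eqref{eq:pinn} of depth four, with $\delta=1/N$, has $R_D\le(k\log n)^CN/n$.
\end{itemize}
\end{theorem}
At equal depth the saving here is exponential in $d$. Theorem \ref{thm:post} would therefore be false without additional depth.

\subsection{Case where XPINN is Worse Than PINN}
Let $d=5k$ and $u^*(x)=\pi^{-2}\sin(\pi x_d)$.
\begin{theorem}\label{thm:exc}
The minimum-norm interpolating PINN of depth two has $R_D\le\log^C(nd/\delta)/n$ with probability at least $1-\delta$. Every regularized XPINN with $n_X\le N/2$ has $R_D\ge3/16$, for both outputs and at every depth.
\end{theorem}

\subsection{The Tradeoff in XPINN Generalization}
Table \ref{tab} collects the three examples. For two-layer networks, both effects proposed in \cite{hu} are real, and each can reach a factor of about $N$. With two more layers in the PINN the tradeoff is no longer symmetric. Splitting the data can still cost a factor $N$, while simplifying the target gains at most $\min(N,d)$.

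\begin{table}[ht]
\centering
\caption{Points needed for a small fixed loss, up to logarithmic factors.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
 & Dimension & XPINN & PINN\\\hline
Theorem \ref{thm:exa} & $2N$ & at most $N$ & at least $N^2$ at every depth\\\hline
Theorem \ref{thm:exb} & $5\log_2N$ & at most $N$ & at least $N^2$ at depth 2, at most $N$ at depth 4\\\hline
Theorem \ref{thm:exc} & $5\log_2N$ & at least $N$ & $1$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
Path norms of sub-networks combine in $\ell^2$ once two layers are added. As a result, the statistical gain from a tensor-product decomposition saturates at a factor $\min(N,d)$, and this factor is attained.

The results concern global minimizers of regularized losses. They say nothing about optimization or parallel efficiency, which are separate reasons to use XPINNs. We have not optimized the exponents $C$, and the comparison is informative for many subdomains in high dimension. It does not rank the methods on two or three subdomains in the plane. It also permits a gain polynomial in $1/\gamma$ or $1/\varepsilon$, which is relevant when the solution is singular along an interface. We do not know whether one additional layer suffices, or whether Theorem \ref{thm:glue} extends to arbitrary tree-structured partitions.

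\appendix

\section{Proofs for the Barron Space}
\subsection{Proof of Lemma \ref{lem:basic}}
(a) The first two bounds hold for affine functions. They pass to the atoms \eqref{eq:atoms}, because $|\sin z|\le|z|$ and $\|\sin z\|_{C^s}\le\wt z\|z\|_{C^s}$ by \eqref{eq:sin}, and then to closed convex hulls. The third bound is \eqref{eq:atoms}. The fourth follows from the third, since $\sin(ru)/r\to u$ in $C^s$ and $\wt{ru}\to1$ as $r\to0$. Restriction can only decrease the weights $\wt z$.

For compactness we use induction. By \eqref{eq:sin}, an atom has $C^s$ norm at most $1/r$. As $r\to0$, the atoms approach $B^{l-1}$ uniformly. The atoms with $r$ in a compact subinterval of $(0,\infty)$ form a continuous image of a compact set. So the atoms form a totally bounded set, and their closed convex hull is compact.

(b) Extend $q$ to a $4$-periodic function of comparable $C^{s+3}$ norm, odd if $q$ is odd. Its Fourier coefficients are at most $C\|q\|_{C^{s+3}}(1+|m|)^{-s-3}$. Finally, $\|\sin(\pi mx_\alpha/2+b)\|_{(2)}\le C(1+|m|)^{s+1}$ for $|b|\le\pi$. \qed

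\subsection{Gluing Separated Pieces}
We first show that a product of $k$ cutoffs can be absorbed into a neuron without adding a layer.

\begin{lemma}\label{lem:cut}
Let $D\ge\max(2,k)$, and let $\varphi(x)=\prod_{j\le k}\varphi_j(x_j)$, where $0\le\varphi_j\le1$ and $\|\varphi_j\|_{C^{s+3}}\le D$. Then $\|\varphi\|_{C^s}\le D^C$, and for $l\ge2$,
\[
\|\varphi\sin Z\|_{(l+1)}\le D^C\wt Z\big(1+\|Z\|_{(l)}\big).
\]
\end{lemma}
\begin{proof}
The first bound holds because at most $s$ factors are differentiated. Put $\theta_j=\arccos(k\varphi_j/(k+1))$. The argument stays at distance $1/(k+1)$ from $1$, so $\|\theta_j\|_{C^{s+3}}\le D^C$. For independent random signs $\epsilon_j$, let $\Theta=\sum_j\epsilon_j\theta_j(x_j)$. Since $\E e^{\ii\Theta}=\prod_j\cos\theta_j$, we have
\[
\varphi\sin Z=(1+1/k)^k\,\E\sin(Z+\Theta).
\]
Lemma \ref{lem:basic} gives $\|\Theta\|_{(l)}\le\|\Theta\|_{(2)}\le D^C$, and hence $\wt{Z+\Theta}\le D^C\wt Z$. Now apply Lemma \ref{lem:basic}(a) to each $\sin(Z+\Theta)$.
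\end{proof}

For $D\ge\max(2,k,m_1,\dots,m_k)$, a \emph{$D$-system} consists of the following data for each $j\le k$.
\begin{itemize}
\item Closed, possibly empty, intervals $I_{j,a}\subset[-1,1]$, $0\le a<m_j$, at mutual distance at least $1/D$. The $1/D$-neighborhood of $I_{j,a}$ lies within distance $2\gamma$ of the $a$-th interval of the decomposition.
\item A smooth function $\varphi_j$ as in Lemma \ref{lem:cut} that vanishes outside $\bigcup_aI_{j,a}$.
\end{itemize}
For a tuple $\bu$, let $\varphi[\bu]$ be equal to $\varphi u_i$ on the box $\{x:x_j\in I_{j,i_j}\text{ for all }j\le k\}$, and to zero outside these boxes. The boxes are separated, so
\begin{equation}\label{eq:supglue}
\|\varphi[\bu]\|_{C^s(\Omega)}\le D^C\max_i\|u_i\|_{C^s(\Omega_i^+)}.
\end{equation}

\begin{lemma}\label{lem:sepglue}
Fix a $D$-system, $1\le l\le L$ and $\eta\in(0,1/2]$. Put $\mu=\min(N,d)$ and $R_i=\|u_i\|_{(l),\Omega_i^+}$. There is a network $v$ with
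\[
\|v-\varphi[\bu]\|_{C^s}\le\eta|R|_\infty,\qquad\|v\|_{(l+2)}\le\big(D\log(1/\eta)\big)^C\sqrt\mu\,|R|_2 .
\]
\end{lemma}
\begin{proof}
We use induction on $l$, for all systems and all $\eta$ at once.

\textbf{The first layer.} Let $u_i=\sum_{\alpha=0}^dw_{i\alpha}x_\alpha$, where $x_0=1$. Expand $i\mapsto w_{i\alpha}$ in characters of the group $\prod_j\mathbb Z/m_j\mathbb Z$, which has $N$ elements. Taking real parts gives
\[
w_{i\alpha}=\sum_\xi c_{\xi\alpha}\sin\Big(b_{\xi\alpha}+2\pi\sum_j\frac{\xi_ji_j}{m_j}\Big),\qquad 0\le\xi_j<m_j,\quad|b_{\xi\alpha}|\le\pi,
\]
where $c_{\xi\alpha}\ge0$ is the modulus of the Fourier coefficient. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_\xi c_{\xi\alpha}\le\Big(N\sum_\xi c_{\xi\alpha}^2\Big)^{1/2}=\Big(\sum_iw_{i\alpha}^2\Big)^{1/2}.
\]
Choose smooth functions $T_j$ with $T_j=a$ on $I_{j,a}$ and $\|T_j\|_{C^{s+3}}\le D^C$. Put
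\[
\Xi_{\xi\alpha}=b_{\xi\alpha}+2\pi\sum_j\frac{\xi_jT_j(x_j)}{m_j},\qquad\vartheta_\alpha=\arccos(x_\alpha/2).
\]
Since $x_\alpha\sin\Xi=\sin(\Xi+\vartheta_\alpha)+\sin(\Xi-\vartheta_\alpha)$, we have exactly
\[
\varphi[\bu]=\sum_{\alpha,\xi,\pm}c_{\xi\alpha}\,\varphi\sin(\Xi_{\xi\alpha}\pm\vartheta_\alpha).
\]
Lemma \ref{lem:basic}(b) gives $\|\Xi_{\xi\alpha}\pm\vartheta_\alpha\|_{(2)}\le D^C$. So Lemma \ref{lem:cut} gives
\[
\|\varphi[\bu]\|_{(3)}\le D^C\sum_\alpha\Big(\sum_iw_{i\alpha}^2\Big)^{1/2}\le D^C\min\big(|R|_1,\sqrt{d+1}\,|R|_2\big)\le D^C\sqrt\mu\,|R|_2 .
\]

\textbf{Normal form.} Now let $l\ge2$, and let $\eta_0\in(0,1/2]$ be chosen later. We claim that each $u_i$ is within $C\eta_0R_i$, in $C^s(\Omega_i^+)$, of a finite sum $\sum_ta_t\sin z_t$ with
\begin{equation}\label{eq:normal}
a_t\ge0,\qquad\|z_t\|_{(l-1)}\le r_t,\qquad1\le r_t\le1/\eta_0,\qquad\sum_ta_tr_t\wt{z_t}\le CR_i ,
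\end{equation}
where all norms are taken on $\Omega_i^+$. First approximate $u_i$ by $R_i$ times a finite convex combination of atoms. In an atom with $r<1$, write $z=rz_0$ with $z_0\in B^{l-1}$, so that $|z_0|\le1$. Lemma \ref{lem:basic}(b), applied to $q(t)=\sin(rt)/r$, gives
\[
\frac{\sin z}{r}=\sum_{m\ge1}c_m\sin(\pi mz_0/2),\qquad\sum_m|c_m|\,m^{s+1}\le C .
\]
By \eqref{eq:sin} this series converges in $C^s$. We truncate it, use $r_t=\pi m/2$, and move the signs into the pre-activations. All conditions in \eqref{eq:normal} now hold except $r_t\le1/\eta_0$. The terms that violate it have total $C^s$ norm at most $\eta_0\sum_ta_tr_t\wt{z_t}\le C\eta_0R_i$, and we delete them.

\textbf{Matching neurons.} Sort the terms of all the sums into classes indexed by powers of two $(r,\beta)$, with $r/2<r_t\le r$ and $\beta/2<1+\|z_t\|_{C^s}\le\beta$. Since $1\le r\le2/\eta_0$ and $1\le\beta\le6r$, there are at most $C\log^2(1/\eta_0)$ classes.

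Fix a class, and let $\sigma_i$ be the sum of its coefficients $a_t$ in subdomain $i$. By \eqref{eq:normal},
\begin{equation}\label{eq:mass}
r\beta^s\sigma_i\le CR_i .
\end{equation}
Divide $[0,\sigma_i)$ into consecutive intervals of lengths $a_t$. Put $z_{i,y}=z_t$ for $y$ in the $t$-th interval, and $z_{i,y}=0$ for $y\ge\sigma_i$. The class then contributes $\int_0^{|\sigma|_\infty}\sin z_{i,y}\,dy$ to the sum for subdomain $i$. The tuple $\bz_y=(z_{i,y})_i$ takes finitely many values, and it has at most $\nu(y)=\#\{i:\sigma_i>y\}$ nonzero entries. If $\sigma^*$ is the decreasing rearrangement of $\sigma$, then
\begin{equation}\label{eq:lorentz}
\int_0^{|\sigma|_\infty}\sqrt{\nu(y)}\,dy=\sum_{m=1}^N\sigma_m^*\big(\sqrt m-\sqrt{m-1}\big)\le\sqrt{1+\log N}\,|\sigma|_2\le D^C|\sigma|_2 .
\end{equation}

\textbf{Gluing the pre-activations.} Enlarge each nonempty $I_{j,a}$ by $1/(3D)$ on both sides within $[-1,1]$. Choose cutoffs $\varphi_j'$ that are supported in the enlarged intervals and equal to one on the original ones. This gives a $D'$-system with $D'\le D^C$. Put $Z_y=\varphi'[\bz_y]$. Then $\varphi[(\sin z_{i,y})_i]=\varphi\sin Z_y$, and $\|Z_y\|_{C^s}\le D^C\beta$ by \eqref{eq:supglue}.

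Write $\Lambda$ for any factor $(D\log(1/\eta_0))^C$. The induction hypothesis, with accuracy $\eta_0^2$, gives networks $\tilde Z_y$ with
\[
\|\tilde Z_y-Z_y\|_{C^s}\le\eta_0^2r\le1,\qquad\|\tilde Z_y\|_{(l+1)}\le\Lambda\sqrt\mu\,r\sqrt{\nu(y)} .
\]
In particular $\wt{\tilde Z_y}\le D^C\beta^s$. For $y<|\sigma|_\infty$ we have $r\sqrt{\nu(y)}\ge1$, so Lemma \ref{lem:cut} and \eqref{eq:sin} give
\[
\|\varphi\sin\tilde Z_y\|_{(l+2)}\le\Lambda\sqrt\mu\,r\beta^s\sqrt{\nu(y)},\qquad
\|\varphi\sin\tilde Z_y-\varphi\sin Z_y\|_{C^s}\le D^Cr\beta^s\eta_0^2 .
\]
Let $v$ be the sum over the classes of $\int_0^{|\sigma|_\infty}\varphi\sin\tilde Z_y\,dy$. By \eqref{eq:mass} and \eqref{eq:lorentz}, $\|v\|_{(l+2)}\le\Lambda\sqrt\mu\,|R|_2$. By \eqref{eq:mass}, and by \eqref{eq:supglue} for the error in the normal form,
\[
\|v-\varphi[\bu]\|_{C^s}\le D^C\big(\eta_0+\eta_0^2\log^2(1/\eta_0)\big)|R|_\infty\le D^{C_1}\eta_0|R|_\infty .
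\]
The choice $\eta_0=\eta D^{-C_1}$ completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:glue}}
We write $\bar u$ as a combination of functions $\varphi[\bu]$ whose coefficients have bounded sum. Fix a coordinate $j$ and drop it from the notation. For $q=1,\dots,k$ define the closed intervals
\[
J_a^q=\Big\{t\in[-1,1]:\ a-1+\frac qk\le F(t)\le a+\frac{q-1}k\Big\}\subset\operatorname{supp}\psi_a .
\]
For $q=k+1,k+2$, let $J_a^q=\operatorname{supp}\psi_a$ if $a\equiv q\pmod2$, and $J_a^q=\emptyset$ otherwise. Since $0\le F'\le C/\gamma$ and $h\ge4\gamma$, the intervals with a common $q$ are at mutual distance at least $\gamma/(Ck)$.

Let $t\in\operatorname{supp}\psi_a$. If $F(t)=a+p$ with $p\in[0,1]$, then $\psi_a(t)=1-p$, and $t\in J_a^q$ for $k-\lceil kp\rceil$ values $q\le k$. If $F(t)=a-1+p$, then $\psi_a(t)=p$, and there are $\lfloor kp\rfloor$ such values. In both cases $t$ also lies in one interval $J_a^q$ with $q>k$. So $t\in J_a^q$ for at least $\max(1,k\psi_a(t))$ values of $q$.

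Let $I_a^q$ be the closed neighborhood of $J_a^q$ of radius $\gamma/(C'k)$, with $C'$ large. Choose smooth functions $0\le\chi_a^q\le1$, equal to one on $J_a^q$ and supported in $I_a^q$, with $C^{s+3}$ norm at most $(k/\gamma)^C$. On $\operatorname{supp}\psi_a$ the sum $X_a=\sum_q\chi_a^q$ is at least $\max(1,k\psi_a)$. Therefore
\[
\varphi^q=\sum_a\chi_a^q\,\frac{k\psi_a}{X_a},
\]
with each quotient taken to be zero off $\operatorname{supp}\psi_a$, is smooth, has values in $[0,1]$, and has $C^{s+3}$ norm at most $(k/\gamma)^C$. By construction,
\[
\psi_a=\frac1k\sum_{q=1}^{k+2}\varphi^q\,1_{I_a^q}.
\]
Each choice $\boldsymbol q\in\{1,\dots,k+2\}^k$ of one index per coordinate defines a $D$-system with $D=(k/\gamma)^C$. Multiplying the last identity over the coordinates gives
\[
\bar u=k^{-k}\sum_{\boldsymbol q}\varphi^{\boldsymbol q}[\bu].
\]
The coefficients sum to $(1+2/k)^k\le e^2$. Apply Lemma \ref{lem:sepglue} with accuracy $\eta/e^2$ to each term. \qed

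\section{Proofs of Rademacher Complexity}
For a symmetric class $\mathcal F$, let $\mathrm{Rad}_n(\mathcal F)=\sup_{x_1,\dots,x_n}\E\sup_{F\in\mathcal F}\frac1n\sum_p\epsilon_pF(x_p)$. We use three known results.
\begin{itemize}
\item \emph{Vector contraction} \cite{maurer}. Suppose that $G_p:\mathcal S\to\R$ and $V_p:\mathcal S\to\R^m$ satisfy $|G_p(z)-G_p(z')|\le|V_p(z)-V_p(z')|_2$. Then
$\E\sup_z\sum_p\epsilon_pG_p(z)\le\sqrt2\,\E\sup_z\sum_p\boldsymbol\epsilon_p\cdot V_p(z)$, where the $\boldsymbol\epsilon_p$ are independent and uniform in $\{\pm1\}^m$.
\item \emph{The Khintchine--Kahane inequality} \cite{lt}. If $Y$ is a seminorm of a vector of independent signs, then $\E Y^2\le C(\E Y)^2$ with $C$ absolute.
\item \emph{Optimistic rates} \cite[Theorem 1]{sst}. Suppose that the squared loss is bounded by $B$ on $\mathcal F$. With probability at least $1-\delta$, every $F\in\mathcal F$ has risk at most twice its empirical risk plus $C\big(\log^3(2n)\,\mathrm{Rad}_n(\mathcal F)^2+B\log(1/\delta)/n\big)$.
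\end{itemize}

Given points $x_p\in E$ and directions $|\zeta_p|_\infty\le1$, for $p=1,\dots,n$, let $J_pu\in\R^3$ consist of the Taylor coefficients of orders $0,1,2$ of $t\mapsto u(x_p+t\zeta_p)$. Note that $|J_pu|_1\le|u|_{x_p}$.

\begin{lemma}\label{lem:rad}
For all weights $a_p\ge0$ and all $l\le L$,
\[
\mathfrak R_l:=\E\sup_{u\in B^l(E)}\sum_pa_p\,\boldsymbol\epsilon_p\cdot J_pu\le\log^C(2nd)\,|a|_2 .
\]
\end{lemma}
\begin{proof}
The ball $B^1$ has $2(d+1)$ extreme points, so $\mathfrak R_1\le C\sqrt{\log(2d)}\,|a|_2$. For $l\ge2$ it suffices to take the supremum over the atoms \eqref{eq:atoms}. We divide them into groups, adjoin $0$ to each group, and add the resulting bounds.

Atoms with $r>n$ have $C^2$ norm at most $1/n$, so they contribute at most $|a|_2$. Atoms with $r<1/n$ are within $C/n$ of $z/(r\wt z)\in B^{l-1}$, because $\|\sin z-z\|_{C^2}\le Cr^3$. They contribute at most $\mathfrak R_{l-1}+C|a|_2$.

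The other atoms fall into $C\log^2(2n)$ dyadic groups, with $r_0/2<r\le r_0$ and $\beta/2<1+\|z\|_{C^2}\le\beta$. In such a group each atom is $\sin z$ times a number in $[0,8/(r_0\beta^2)]$, where $z\in r_0B^{l-1}$ and $\|z\|_{C^2}\le\beta$. We have $J_p\sin z=\Psi(J_pz)$ for
\[
\Psi(y_0,y_1,y_2)=\big(\sin y_0,\ y_1\cos y_0,\ y_2\cos y_0-\tfrac12y_1^2\sin y_0\big).
\]
This map is $C\beta^2$-Lipschitz on $\{|y|_1\le\beta\}$. Vector contraction, applied to each of its three components, bounds the contribution of the group by $C\mathfrak R_{l-1}$. Hence $\mathfrak R_l\le C\log^2(2n)\,(\mathfrak R_{l-1}+|a|_2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:uniform}}
The product rule gives $\Gamma:=\sup_x\sum_i|\psi_i|_x\le C(k/\gamma)^2$. Put $a_{ip}=|\psi_i|_{x_p}$, which vanishes unless $x_p\in\Omega_i^+$. Fix $m\in\{0,1,2\}$. The component $(J_p(\psi_iu))_m$ is a linear function of $J_pu$ of norm at most $a_{ip}$. Let
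\[
Y_i=\sup_{u\in B^L(\Omega_i^+)}\sum_p\epsilon_p\,(J_p(\psi_iu))_m .
\]
Vector contraction, Lemma \ref{lem:rad} and the Khintchine--Kahane inequality give $\E Y_i^2\le\log^C(2nd)\sum_pa_{ip}^2$. Consequently,
\begin{equation}\label{eq:radblend}
\E\sup_{\|\bu\|_X\le R}\sum_p\epsilon_p(J_p\bar u)_m\le R\Big(\sum_i\E Y_i^2\Big)^{1/2}\le\log^C(2nd)\,\Gamma R\sqrt n .
\end{equation}

The case $m=0$ handles the boundary values and, by contraction, the term $c\bar u$. The case $m=1$, with $\zeta_p=b(x_p)/K$, handles the first-order term. For the second-order term, let $\xi_p$ be independent centered Gaussian vectors with covariance $A(x_p)$. Put $V=1+\max_p|\xi_p|_\infty$ and $\zeta_p=\xi_p/V$. Then
\[
\sum_{\alpha,\beta}A_{\alpha\beta}(x_p)\,\partial_\alpha\partial_\beta\bar u(x_p)=\E_\xi\big[2V^2(J_p\bar u)_2\big],\qquad\E V^2\le C\log(2nd).
\]
By Jensen's inequality and \eqref{eq:radblend}, the classes $\{\cL\bar u\}$ and $\{\bar u\}$ have $\mathrm{Rad}_n\le\log^C(2nd)\,\Gamma R/\sqrt n$. Since $|\cL v(x)|\le2K|v|_x$, their squared losses are at most $C\Gamma^2R^2$. Apply the optimistic rate to the interior and boundary samples separately.

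For $\upw$ the same proof applies with $a_{ip}=1_{\Omega_i}(x_p)$ and $\Gamma=1$. A single network is the case of one subdomain. \qed

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{thm:prior}}
Comparison with $u=0$ gives $\lambda\|\hat u\|_{(L+2)}^2\le2K^2$, so $\|\hat u\|_{(L+2)}\le K\sqrt{2n}$. Apply Lemma \ref{lem:uniform} at depth $L+2$ to the $O(\log n)$ dyadic radii that cover this range. If $C_0$ is large enough, then with probability at least $1-\delta/2$,
\[
R_D(\hat u)\le2R_S(\hat u)+\lambda\big(1+\|\hat u\|_{(L+2)}^2\big).
\]
Let $v$ be given by Theorem \ref{thm:glue} with $\eta=1/n$. It does not depend on the sample, and its squared losses are at most $C(1+\|v\|_{(L+2)}^2)$. By Bernstein's inequality, with probability at least $1-\delta/2$,
\[
R_S(v)\le2R_D(v)+\lambda\big(1+\|v\|_{(L+2)}^2\big).
\]
On both events, the minimality of $\hat u$ gives
\[
R_D(\hat u)\le2\big(R_S(v)+\lambda\|v\|_{(L+2)}^2\big)+\lambda\le4R_D(v)+4\lambda\big(1+\|v\|_{(L+2)}^2\big).
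\]
Finally $R_D(v)\le2R_D(\bar u)+C\|\bu\|_X^2/n^2$. Insert the bound on $\|v\|_{(L+2)}$ from Theorem \ref{thm:glue}. \qed

\subsection{Proof of Theorem \ref{thm:post}}
We construct a tuple of two-layer networks with zero loss and small norm. Let $\phi$ be the autocorrelation of a smooth bump, normalized so that $\phi(0)=1$ and $\operatorname{supp}\phi\subset(-1,1)$. Its Fourier transform is nonnegative and rapidly decreasing. Therefore
\[
\Phi(x):=\prod_{\alpha\le\kappa}\phi(x_\alpha/\rho)=\E\,e^{\ii\xi\cdot x}
\]
for a random vector $\xi$ with $\E(1+|\xi|_1)^6\le C(\kappa/\rho)^6$. For a training point $y$, put
\[
q_y(x)=\frac{f(y)}{2A_{11}(y)}(x_1-y_1)^2\quad\text{if $y$ is interior},\qquad q_y(x)=g(y)\quad\text{if }y\in\partial\Omega .
\]
Define $v_i(x)=\sum_{y\in S_i}\Phi(x-y)\,q_y(x)$. By separation, $\Phi(\cdot-y)$ vanishes near every other training point. So all $v_i$ with $y\in S_i$ have the jet of $\Phi(\cdot-y)q_y$ at $y$, and this jet satisfies the PDE or the boundary condition. Every admissible loss therefore vanishes on $(v_i)$.

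To bound the norm, write $q_y=\sum_{m=0}^2c_{y,m}x_1^m$, where $|c_{y,m}|\le K^2$. For each $m$,
\[
\sum_{y\in S_i}c_{y,m}\Phi(x-y)=\E\big[Y(\xi)e^{\ii\xi\cdot x}\big],\qquad Y(\xi)=\sum_{y\in S_i}c_{y,m}e^{-\ii\xi\cdot y},
\]
and
\[
\E|Y|^2=\sum_{y,y'\in S_i}c_{y,m}c_{y',m}\Phi(y-y')=\sum_{y\in S_i}c_{y,m}^2\le K^4|S_i| .
\]
Multiply by the series for $x_1^m$ from Lemma \ref{lem:basic}(b) and take real parts. A neuron $\sin(w\cdot x+b)$ with $|b|\le\pi$ has norm at most $C(1+|w|_1)^3$. By the Cauchy--Schwarz inequality, the $m$-th part of $v_i$ has norm at most
\[
C\,\E\big[|Y|(1+|\xi|_1)^3\big]\le CK^2(\kappa/\rho)^3\sqrt{|S_i|}.
\]
By Lemma \ref{lem:basic}(a), the same bound holds at every depth $l\ge2$ and on every box.

The penalty of a regularized XPINN is at most that of any tuple with zero loss. This proves \eqref{eq:normcap}, and the argument includes the case of one subdomain. Inserting \eqref{eq:normcap} into Theorem \ref{thm:prior} gives \eqref{eq:main}. \qed

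\subsection{Proof of Theorem \ref{thm:pw}}
Let $\mathcal J(x)$ be the set of $j\le k$ for which $x_j$ is within $\gamma$ of a cut $\tau_j$, and let $T=\{x:\mathcal J(x)\ne\emptyset\}$. Outside $T$ we have $\bar u=\upw$. There are at most $2k/h$ cuts, so $T$ has probability at most $2k\gamma/h$ under both uniform distributions. Since $|\bar u|\le M$, the boundary loss on $T$ is at most $CM^2k\gamma/h$. It remains to bound $\E[\,|\bar u|_x^2\,1_T]$.

For $x\in T$, choose a random neighboring subdomain $i$ as follows. Independently for each $j\in\mathcal J(x)$, take the upper side of $\tau_j$ with probability $p_j$. Then $\E u_i(x)$ is affine in each $p_j$, and it equals $\bar u(x)$ when $p_j=H((x_j-\tau_j)/\gamma)$.

Let $\Delta_j$ be the difference of the two sub-networks on either side of $\tau_j$ whose other indices agree with $i$. The derivative of $\E u_i$ in $p_j$ is $\E\Delta_j$. For $j'\ne j$, the mixed derivative in $p_j,p_{j'}$ is at most $2\E_{j,j'}|\Delta_j|$ in absolute value, where $\E_{j,j'}$ means that $p_{j'}$ is replaced by $1/2$. Put $\E_{j,j}=\E$. The chain rule gives
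\begin{equation}\label{eq:chain}
|\bar u|_x\le M+C\sum_{j,j'\in\mathcal J(x)}\E_{j,j'}\Big[\gamma^{-2}|\Delta_j(x)|+\gamma^{-1}|\nabla\Delta_j(x)|_1\Big].
\end{equation}

Form $y$ from $x$ by setting $y_j=\tau_j$, and by reflecting each other coordinate in $\mathcal J(x)$ across its cut if it is not on the side chosen by $i$. Then $|x-y|_\infty\le2\gamma$. The point $y$ lies on the common face of the two subdomains, and the segment from $x$ to $y$ lies in both enlarged boxes. By Taylor's theorem, the bracket in \eqref{eq:chain} is at most
\[
CM+C\gamma^{-2}\big(|[\upw](y)|+|[\nabla\upw](y)|_1\big).
\]
Because $H(t)+H(-t)=1$, a reflection and its inverse have the same probability. This remains true when $p_{j'}=1/2$. Hence, if $x$ is uniform on the slab $|x_j-\tau_j|\le\gamma$, then $y$ is uniform on the cutting hyperplane.

Each slab has probability $\gamma$. Square \eqref{eq:chain}, apply the Cauchy--Schwarz inequality to its at most $k^2+1$ terms, and sum over the slabs and over $j'$. This gives
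\[
\E\big[|\bar u|_x^2\,1_T\big]\le Ck^3\big(M^2k\gamma/h+R_I/\gamma^3\big).
\]
Since $|\cL\bar u-f|\le2K|\bar u|_x+K$, the theorem follows. \qed

\section{Proofs for the Analytical Examples}
Let $Q_i=\{x\in\Omega_i:|x_j|\ge4\gamma\text{ for all }j\le k\}$. On $Q_i$ we have $\chi_i=\psi_i=1$. Its probability is $(1-4\gamma)^k/N$, which lies between $3/(4N)$ and $1/N$.

In the first two examples the cutoffs and the sines depend on different coordinates. The Laplacians of the cutoffs have total size at most $Ck/\gamma^2\le C\omega^2$. Hence $f=\Delta u^*$ and $g=u^*|_{\partial\Omega}$ are bounded by an absolute constant.

If $2n\le N^2$, then by \eqref{eq:sep} the sample is $(5k,1/2)$-separated with probability at least $1-1/N$. On this event \eqref{eq:normcap} shows that every regularized PINN $u$, of any depth $l\ge2$, satisfies
\begin{equation}\label{eq:cap}
\|u\|_{(l)}^2\le Ck^6n
\end{equation}
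with $C$ absolute.

\subsection{Proof of Theorem \ref{thm:exa}}
(a) On $\Omega_i^+$ the solution equals $u_i=\omega^{-2}\chi_i\sin(\omega x_{\alpha(i)})$, and $\|u_i\|_{(3)}\le k^C$ by Lemma \ref{lem:cut}. This tuple has zero loss. So the minimum-norm interpolant has $\|\bu\|_X^2\le k^CN$ and zero empirical loss. Apply Lemma \ref{lem:uniform} with $\delta=1/N$.

(b) Let $O_\alpha(u)$ be the largest $\ell^1$ distance between the vectors of Taylor coefficients of $u$, up to order two, at two points that differ only in coordinate $\alpha$. This is a continuous seminorm on $C^2$. We have $O_\alpha(w\cdot x+b)=2|w_\alpha|$, and $O_\alpha(\sin z)\le\wt z\,O_\alpha(z)$ by \eqref{eq:sin}. Induction over the atoms gives, at every depth,
\[
\sum_\alpha O_\alpha(u)\le2\|u\|_{(l)} .
\]
Let $x$ be uniform on $Q_i$, and obtain $x'$ by resampling coordinate $\alpha(i)$. On $Q_i$ we have $f=-\sin(\omega x_{\alpha(i)})$, so $\E|f(x)-f(x')|^2=1$. Put $\varepsilon_i^2=\E|\Delta u(x)-f(x)|^2$. Since $|\Delta u(x)-\Delta u(x')|\le2O_{\alpha(i)}(u)$, the triangle inequality gives $1\le2O_{\alpha(i)}(u)+2\varepsilon_i$. The coordinates $\alpha(i)$ are distinct, so summing over $i$ gives
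\[
N\le4\|u\|_{(l)}+2N\sqrt{4R_D(u)/3}.
\]
If $R_D(u)\le1/25$, then $\|u\|_{(l)}\ge N/8$. This contradicts \eqref{eq:cap} when $n\le N^2/(Ck^6)$ with $C$ large. \qed

\subsection{Proof of Theorem \ref{thm:exb}}
The tuple $u_i=|w_i|_2^{-2}\sin(w_i\cdot x)$ has $\bar u=u^*$ and $\|\bu\|_X^2\le k^CN$ at depth two. So (a) follows from Lemma \ref{lem:uniform}, and (c) follows from Theorem \ref{thm:prior}, since $d=5k$.

For (b), use the test function $G=-\sum_i1_{Q_i}\sin(w_i\cdot x)$. We have $\E[fG]=\E G^2\in[3/8,1/2]$. Thus $R_D(u)\le1/25$ implies
\[
\E[G\,\Delta u]\ge\frac38-\frac1{5\sqrt2}>\frac15 .
\]
On the other hand, let $\operatorname{sinc}t=\sin(t)/t$. One of $|t|$ and $|t\pm\omega|$ is at least $\omega/2$, so $|\operatorname{sinc}t|+|\operatorname{sinc}(t\pm\omega)|\le1+2/\omega$. For every $\xi\in\R^d$, integrating coordinate by coordinate gives
\[
\big|\E[Ge^{\ii\xi\cdot x}]\big|\le\frac1{2N}\sum_\pm\sum_{i}\prod_{j\le k}\big|\operatorname{sinc}(\xi_{k+1+j}\pm\omega i_j)\big|\le\frac{(1+2/\omega)^k}{N}\le\frac2N .
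\]
An atom of $B^2$ with $z=\xi\cdot x+b$ has $r\wt z\ge|\xi|_2^2$. Its Laplacian is therefore $\sin z$ times a number of modulus at most one. Hence $|\E[G\,\Delta u]|\le2\|u\|_{(2)}/N$ for all $u$. So $R_D(u)\le1/25$ forces $\|u\|_{(2)}\ge N/10$, and \eqref{eq:cap} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:exc}}
Since $\|u^*\|_{(2)}\le C$, the first claim follows from Lemma \ref{lem:uniform}. If $n_X\le N/2$, at least $N/2$ of the sets $S_i$ are empty. The corresponding sub-networks do not enter the loss, so the penalty makes them zero. Both outputs then vanish on the corresponding sets $Q_i$, on each of which $f^2$ has mean $1/2$. Hence $R_D\ge\frac N2\cdot\frac3{4N}\cdot\frac12=\frac3{16}$. \qed

\section{Related Work}
\subsection{Domain Decomposition for PINNs}
The question studied here, the population loss, and the idea of comparing global and local Barron-type norms are due to Hu et al.\ \cite{hu}. Their later work \cite{apinn} bounds the error of a gated model by a weighted sum of the complexities of its sub-networks. De Ryck, Jagtap and Mishra \cite{deryck} prove error estimates for XPINNs on the Navier--Stokes equations. These results are upper bounds for a given model. We are not aware of an earlier limit on the gain from decomposition, or of a matching lower bound for the PINN.

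\subsection{Norms of Deep Networks}
Tree-like spaces were introduced by E and Wojtowytsch \cite{ew}, who also observed that the Barron property cannot in general be localized \cite{ew2}. For $s=0$, our spaces are the deep variation spaces of Nakhleh and Nowak \cite{nn}, formed with the sine activation. Weighting a complexity measure by the derivatives of the hidden units is in the spirit of Wei and Ma \cite{weima}. Lemma \ref{lem:uniform} is an application of the standard tools in \cite{maurer,sst}.

Generating the weights of one network with another is the idea of hypernetworks \cite{ha}, whose parameter counts are studied in \cite{galanti}. Building partitions of unity from random partitions is familiar from metric geometry \cite{leenaor}. The new point in Theorem \ref{thm:glue} is that these ideas can be combined so that the path norm grows like a root sum of squares, at every fixed depth.

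\subsection{Interpolation and Lower Bounds}
Bubeck, Eldan, Lee and Mikulincer \cite{bubeck} showed that two-layer networks can memorize $n$ well-dispersed points with total weight about $\sqrt n$. The bound \eqref{eq:normcap} is a version of this fact for jets. Parkinson, Ongie, Willett, Shamir and Srebro \cite{parkinson} used cheap interpolants to turn norm comparisons between depths two and three into comparisons of sample complexity, in both directions. We follow their scheme in Theorems \ref{thm:post}, \ref{thm:exa} and \ref{thm:exb}. Their results distinguish polynomial from exponential sample size, whereas the comparison here requires the exact power of $N$.

\end{document}
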